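# Sharp rates of the loss caused by sampling and measurement noise in the control of a mixed moving average streamflow process

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study cost-constrained ergodic control of the variance of a river discharge when the controller sees only samples of the total discharge. The samples are taken at intervals $\Delta$ and have Gaussian errors of variance $\eta^2\le 1$. The inflow is a superposition of Ornstein–Uhlenbeck processes without self-excitation, with tempered stable jumps of index $\beta\in(0,2)$ and a mixing measure such as the Gamma distribution. All causal controllers are allowed, without sign constraints. As $\Delta\to0$, the optimal variance converges to that of a controller that sees every hidden runoff component, while linear controllers stay a fixed distance away. The loss relative to full information has the order

$$\Delta^{\min\left\{1,\ \frac{(2-\beta)^2}{\beta(2+\beta)}\right\}}+(\eta^2\Delta)^{\min\left\{\frac13,\ \left(\frac{2-\beta}{2+\beta}\right)^2\right\}}.$$

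Our upper and lower bounds agree up to constants if $\eta=0$ or $\beta>4-2\sqrt3$. Otherwise they agree up to an arbitrarily small change of the exponent $1/3$. The same bounds hold for the excess error of the best forecast.

## 1. Introduction

### 1.1 Background

River discharge combines fast and slow runoff. Mixed moving average (MMA) processes, in particular superpositions of Ornstein–Uhlenbeck (supOU) processes [1] and their self-exciting extension [2], describe this by giving each flood its own recession rate. They reproduce the polynomially decaying autocorrelation of discharge records.

Linear–quadratic control of such processes, and of related Volterra processes, has been studied when all components of the Markovian lift are observed [3, 4]. Yoshioka, Tanaka, Yoshioka and Hashiguchi [5] pointed out that a gauge measures only the sum of the components. They therefore optimized a parametric linear feedback of the discharge, and fitted their model to hourly series. This leaves open how much is really lost by not seeing the components, once every controller is allowed and the gauge is discrete and imprecise.

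This is a nonlinear filtering question with an infinite-dimensional, non-Gaussian state. Van Handel [6] characterized when the filtering error of an ergodic Markov signal vanishes with the observation noise, without giving a rate. Afterman et al. [7] found small-noise exponents for linear systems with fractional Gaussian noise. Makhnin [8] bounded the filtering error of a frequently sampled compound Poisson process. For Lévy-driven models, Sauri [9] studied the invertibility of moving averages, and González Cázares and Ivanovs [10] recovered the Brownian and jump parts of a Lévy process from high-frequency data. We know of no earlier rate for filtering the hidden components of a supOU process.

### 1.2 Objective and contribution

Our objective is to determine the loss in the problem of [5] over all causal controllers. We treat its supOU case under hypotheses (H1) and (H2) below. The loss tends to zero with the sampling interval, so the invisibility of the components is not an intrinsic obstacle. Only nonlinear controllers achieve this. The rate has transitions at $\beta=2/3$ for sampling and at $\beta=4-2\sqrt3$ for measurement noise, and it does not depend on the memory exponent of the process.

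A jump of size $z$ and recession rate $r$ changes the slope of the hydrograph by $-zr$. The upper bound comes from an estimator that reads these kinks through the noise of infinitely many smaller jumps. For the lower bound, we move the hidden rates by a feedback rule and adjust tiny jumps and measurement errors so that no sample changes.

Several tools are borrowed. The reduction to filtering is the usual separation argument, with the tracking rule of Bank, Soner and Voß [11]. The lower bound uses a van Trees argument [12] with Bismut's perturbation of jumps [13]. The estimator uses pre-averaging [14] and a clipped form of Lepskii's method [15]. That small jumps mask a drift, and that medians estimate it well, is known from [16, 17].

**Section 2** presents the model. **Section 3** gives the results; the main ones are **Propositions 3–5**. **Section 4** evaluates the exponents, and **Section 5** concludes. **Appendix A** proves **Propositions 3 and 4**.

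## 2. Mathematical model

### 2.1 Discharge

Let $N$ be a Poisson random measure on $\mathbb R\times(0,\infty)^2$ with intensity $ds\,\nu(dz)\,\pi(dr)$, and let $\tilde N$ be its compensated version. A point $(s,z,r)$ is a jump of size $z$ at time $s$ with recession rate $r$. We assume the following throughout.

**(H1)** $\nu(dz)=Az^{-1-\beta}e^{-z/z_0}dz$, with $A,z_0>0$ and $0<\beta<2$.

**(H2)** $\pi$ is a probability measure with $\int(r^{-1}+r^p)\pi(dr)<\infty$ for all $p\ge1$. It dominates a positive multiple of Lebesgue measure on a nondegenerate compact interval $I\subset(0,\infty)$.

Gamma distributions with shape parameter above 1 satisfy (H2), including those that give long memory. For $g$ of polynomial growth, set

$$Y_t[g]=\int_{s\le t}z\,g(r)e^{-r(t-s)}\,d\tilde N,\qquad Y_t=Y_t[1]. \tag{1}$$

For $\beta<1$, $Y$ is the runoff of [5] with self-excitation parameter $B=0$, minus its mean. With $M_2=\int z^2\nu(dz)$, we have $\mathbb EY_t[g]^2=\frac12M_2\int g^2r^{-1}d\pi$. The stochastic Fubini theorem gives

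$$dY_t[g]=-Y_t[rg]\,dt+dL^g_t, \tag{2}$$

where $L^g$ is the Lévy martingale with jumps $zg(r)$.

### 2.2 Observation

The samples are $O(j\Delta)=Y_{j\Delta}+\eta\xi_j$, $j\in\mathbb Z$. Here $\eta\in[0,1]$, and the $\xi_j$ are independent standard normal variables, independent of $N$. Let $\mathcal G_t$ be generated by the samples up to time $t$, and $\mathcal F_t$ by these samples and by $N$ up to time $t$. The optimal filtering error is

$$\mathcal E(g)=\frac1\Delta\int_0^\Delta\mathbb E\big(Y_t[g]-\mathbb E[Y_t[g]\mid\mathcal G_t]\big)^2dt. \tag{3}$$

### 2.3 Optimization problem

The deviation of the discharge from its target is $Y_t+C_t$, where $C_t=C_0+\int_0^tc_s\,ds$ is the water added. The baseflow, the mean runoff and the target are absorbed in $C_0$. The controller knows $C$, so sampling the discharge amounts to sampling $Y$.

A *sampled control* has a $(\mathcal G_t)$-progressive rate $c$, a $\mathcal G_0$-measurable $C_0$, and $\mathbb E[C_0^2+\int_0^Tc_t^2dt]<\infty$ for all $T$. A *full-information control* is defined with $\mathcal F$ in place of $\mathcal G$. Following [5], fix $\bar K>0$ and minimize

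$$J=\limsup_{T\to\infty}\frac1T\mathbb E\int_0^T(Y_t+C_t)^2dt\quad\text{subject to}\quad K=\limsup_{T\to\infty}\frac1T\mathbb E\int_0^Tc_t^2dt\le\bar K. \tag{4}$$

Denote the infima over the two classes by $J_{\Delta,\eta}$ and $J_*$. The *loss* is $J_{\Delta,\eta}-J_*$.

## 3. Solution to the optimization problem

### 3.1 Reduction to filtering

For $\gamma>0$, put $g_\gamma(r)=\gamma/(\gamma+r)$ and $\Lambda(\gamma)=\mathbb EY_0^2-\mathbb EY_0[g_\gamma]^2$.

***Proposition 1:*** *Every sampled control satisfies*

$$J+\gamma^{-2}K\ge\Lambda(\gamma)+\mathcal E(g_\gamma). \tag{5}$$

*Equality holds for*

$$C_t=-\gamma\int_{-\infty}^te^{-\gamma(t-s)}\,\mathbb E[Y_s[g_\gamma]\mid\mathcal G_s]\,ds. \tag{6}$$

*With full information, the same holds with $\mathcal F$ in place of $\mathcal G$ and $0$ in place of $\mathcal E(g_\gamma)$. The cost of (6) is then $K_*(\gamma)=\frac12M_2\int\gamma^4(r+\gamma)^{-3}\pi(dr)$. If $\gamma_*$ is the unique solution of $K_*(\gamma_*)=\bar K$, then*

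$$J_*=\Lambda(\gamma_*)-\frac{\bar K}{\gamma_*^2}=\frac{M_2}2\int\frac{r^2+3r\gamma_*+\gamma_*^2}{(r+\gamma_*)^3}\,\pi(dr). \tag{7}$$

*Proof.* Write $F_t=Y_t[g_\gamma]$. Since $rg_\gamma=\gamma(1-g_\gamma)$, equation (2) reads $dF=\gamma(F-Y)dt+dL^{g_\gamma}$. The product rule for $C^2+2CF$ gives

$$\mathbb E\int_0^T\big[(Y+C)^2+\gamma^{-2}c^2\big]dt=T\Lambda(\gamma)+\mathbb E\int_0^T(\gamma^{-1}c+C+F)^2dt-\gamma^{-1}\mathbb E\big[C^2+2CF\big]_0^T. \tag{8}$$

If $J<\infty$, then $\mathbb EC_T^2$ is bounded along a sequence $T\to\infty$. Since $\gamma^{-1}c_t+C_t$ is $\mathcal G_t$-measurable, (5) follows. For (6), we have $\gamma^{-1}c_t+C_t=-\mathbb E[F_t\mid\mathcal G_t]$ and all second moments are $\Delta$-periodic, so equality holds.

With full information, the response of $c$ to a unit jump of rate $r$ has Fourier transform $-\gamma g_\gamma(r)\,\mathrm ix/((r+\mathrm ix)(\gamma+\mathrm ix))$. Its squared $L^2$ norm in time is $\gamma^2g_\gamma(r)^2/(2(r+\gamma))$, which gives $K_*$. This function increases continuously and strictly from $0$ to $\infty$, and (7) follows. □

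Call a full-information control *linear* if each $c_t$ and $C_t$ lies in the closed linear span of the constants, the $Y_s$ and the $\xi_j$. This includes stable linear feedback of the continuously and exactly observed discharge, such as the controller of [5].

***Proposition 2:*** *There is $\ell>0$, independent of $\Delta$ and $\eta$, such that every linear control with $K\le\bar K$ has $J\ge J_*+\ell$.*

*Proof.* Let $g=g_{\gamma_*}$. By Plancherel's theorem, the squared distance from $Y_t[g]$ to a finite linear combination of the $Y_s$ is a fixed positive multiple of

$$\int_{\mathbb R}\int\frac{|g(r)-H(x)|^2}{r^2+x^2}\,\pi(dr)\,dx$$

for some function $H$. Restrict the integral to $|x|\le1$ and $r\in I$. Since $g$ is not constant on $I$, the result is bounded below by a positive constant independent of $H$. Adding constants or measurement errors does not reduce the distance. Now use (8) and (7). □

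### 3.2 Rate of the filtering error

Set

$$v=\eta^2\Delta,\qquad\theta=\frac{2-\beta}{2+\beta},\qquad\kappa=\frac{(2-\beta)^2}{\beta(2+\beta)},\qquad\mathcal R_\varepsilon=\Delta+\Delta^\kappa+v^{\theta^2}+v^{1/3-\varepsilon}.$$

The symbols $\lesssim,\gtrsim,\asymp$ denote bounds that hold for all sufficiently small $\Delta$, uniformly in $\eta\in[0,1]$. Their constants do not depend on $\Delta$ or $\eta$. A *test function* is a function $g\in C^\infty[0,\infty)$ with

$$\|g\|=\sup_{r\ge0}\big(|g|+(1+r)|g'|\big)+\sup_{0\le r\le1}\big(|g''|+|g'''|\big)<\infty.$$

***Proposition 3:*** *If a test function $g$ is not affine on $I$, then $\mathcal E(g)\gtrsim\mathcal R_0$.*

***Proposition 4:*** *For each $\varepsilon\in(0,1/3)$, we have $\mathcal E(g)\lesssim\mathcal R_\varepsilon$, uniformly over sets of test functions on which $\|g\|$ is bounded.*

These are proved in **Appendices A.1 and A.2**.

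***Remark 1:*** The following heuristic explains $\kappa$ when $\eta=0$. Small jumps perturb each increment by about $\Delta^{1/\beta}$, so the slope is seen through noise of intensity $\Delta^{2/\beta-1}$. Jumps of size $\delta$ occur at intervals $\delta^\beta$. Their kinks can therefore be read if $\delta^2\ge\Delta^{2/\beta-1}\delta^{-\beta}$. The jumps below this threshold have total variance $\delta^{2-\beta}=\Delta^\kappa$.

### 3.3 Rate of the loss

***Proposition 5:*** *Assume (H1) and (H2), and fix $\bar K>0$ and $\varepsilon\in(0,1/3)$. For small $\Delta$, the infimum $J_{\Delta,\eta}$ is attained by (6) for some $\gamma$, and*

$$\mathcal R_0\lesssim J_{\Delta,\eta}-J_*\lesssim\mathcal R_\varepsilon. \tag{9}$$

*In particular:*

*(a) For every $\beta\in(0,2)$, $J_{\Delta,0}-J_*\asymp\Delta^{\min\{1,\kappa\}}$.*

*(b) If $\beta>4-2\sqrt3$, then $J_{\Delta,\eta}-J_*\asymp\Delta^{\min\{1,\kappa\}}+(\eta^2\Delta)^{\theta^2}$.*

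*(c) If $\beta\le4-2\sqrt3$ and $\eta\in(0,1]$ is fixed, then $J_{\Delta,\eta}-J_*=\Delta^{1/3+o(1)}$.*

*Proof.* By (5) and (7), $J_{\Delta,\eta}\ge J_*+\mathcal E(g_{\gamma_*})$. **Proposition 3** gives the lower bound.

Let $K(\gamma)$ be the cost of the sampled control (6). It is continuous in $\gamma$, because $Y_0[g_\gamma]$ is continuous in $L^2$ and the kernel $\gamma e^{-\gamma s}$ is continuous in $L^1(0,\infty)$. The linear map from the conditional expectation in (6) to $c$ has norm at most $2\gamma$ for the period-averaged $L^2$ norm. Hence

$$|K(\gamma)^{1/2}-K_*(\gamma)^{1/2}|\le2\gamma\,\mathcal E(g_\gamma)^{1/2}.$$

By **Proposition 4**, for small $\Delta$ there is $\gamma\in[\gamma_*/2,2\gamma_*]$ with $K(\gamma)=\bar K$. By **Proposition 1**, this control is optimal and

$$J_{\Delta,\eta}=\Lambda(\gamma)-\gamma^{-2}\bar K+\mathcal E(g_\gamma)\le J_*+\mathcal E(g_\gamma).$$

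**Proposition 4** gives the upper bound. Finally, $\theta^2<1/3$ exactly when $\beta>4-2\sqrt3$, and $\kappa<1$ exactly when $\beta>2/3$. This gives (a)–(c). □

***Remark 2:*** For $u>0$ and $g(r)=e^{-ru}$, we have $Y_t[g]=\mathbb E[Y_{t+u}\mid\mathcal F_t]$. Thus $\mathcal E(g)$ is the excess mean square error of the best sample-based forecast with lead time $u$ over the full-information forecast. It satisfies the bounds in (9).

### 3.4 Solution algorithm

We now define the estimator of $Y_0[g]$ behind **Proposition 4**. Its parameters are an exponent $\varepsilon>0$, small in terms of $\beta$, and an integer $m_0$, large in terms of $\beta$ and $\varepsilon$. Let $\lceil x\rceil_\Delta$ be the least number $2^j\Delta\ge x$ with integer $j\ge0$. Let $\bar O_d(t)$ be the mean of the samples in $[t,t+d)$.

**Scales.** Set

$$h=\lceil v^{\beta/(2+\beta)}\rceil_\Delta,\qquad b=\lceil v^{1/3}\rceil_\Delta,\qquad\delta=(b+h^\kappa)^{1/(2-\beta)},\qquad\tau=\lceil\delta^{\max\{\beta,1/2\}}\rceil_\Delta.$$

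Then $h^\kappa\asymp\Delta^\kappa+v^{\theta^2}$ and $\delta^{2-\beta}\asymp\mathcal R_0$.

**Remote past.** Take a sampling time $T\in[1,2]$. Choose $p_0,p_1,p_2$ so that $g_0(r)=g(r)e^{-2rT}-\sum_{i=0}^2p_ie^{-r(2-i)T}$ vanishes at $0$ with its first two derivatives. This is a Vandermonde system, so $|p_i|\lesssim\|g\|$. Then

$$F:=Y_0[g]-\sum_{i=0}^2p_iY_{-iT}=\int_{s\le0}z\,\psi(-s,r)\,d\tilde N,\qquad\psi(u,r)=g(r)e^{-ru}-\sum_{i=0}^2p_ie^{-r(u-iT)}\mathbf 1_{u\ge iT}. \tag{10}$$

We estimate $Y_{-iT}$ by $\bar O_b(-iT-b)$. It remains to estimate $F$.

**Jump sizes.** For integers $k\ge8m_0$, put $t_k=-kb$ and

$$X_k=\bar O_b(t_k)-\bar O_b(t_k-b),\qquad Z_k=\bar O_b(t_k+b)-\bar O_b(t_k-2b).$$

**Kinks.** Let $a_l=2^lb$ for $0\le l\le L$, where $a_L=\tau$. At level $l$, put $d=\min\{a_l,h\}$, $m=m_0a_l/d$ and $S(t)=(\bar O_d(t)-\bar O_d(t-d))/d$. For $0\le i<m$ and $u_i=2d(m+i)$, set

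$$D_i=2S(t_k-u_i)-S(t_k-2u_i)-2S(t_k+u_i)+S(t_k+2u_i).$$

Let $\hat W_{k,l}$ be the lower median of the $D_i$. Let $L_k$ be the largest $l\le L$ with $8m_0a_l\le kb$, so that the levels $l\le L_k$ use no future sample. With $\mathrm{cl}_\lambda$ denoting projection onto $[-\lambda,\lambda]$, define

$$\hat W_k=\hat W_{k,0}+\sum_{l=1}^{L_k}\mathrm{cl}_{4\lambda_{l-1}}\big(\hat W_{k,l}-\hat W_{k,l-1}\big),\qquad\lambda_l=\Big(\frac\tau{a_l}\Big)^{\varepsilon}\max\Big\{\delta\Big(\frac\tau{a_l}\Big)^{1/2},\ \frac{v^{1/2}}{a_l^{3/2}}\Big\}. \tag{11}$$

**Assembly.** Put $\Theta_k(x,y,w)=0$ for $y\le\delta$, and otherwise

$$\Theta_k(x,y,w)=\min\{y/\delta-1,1\}\,\min\{x^+,y\}\;\psi(kb,w^+/y).$$

The estimator of $F$ is $\sum_k\Theta_k(X_k,Z_k,\hat W_k)$, shifted by a constant to have mean zero.

## 4. Applications

The tables of [5] report jump indices from 0.77 to 0.84 for the Hii River. Those fits include self-excitation, so **Table 1** only indicates what happens for a supOU process with the same index.

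**Table 1.** Exponent of $\Delta$ in the loss, from **Proposition 5**.

| $\beta$ | 0.40 | 2/3 | 0.77 | 0.84 | 1.00 |
|---|---|---|---|---|---|
| $\eta=0$ | 1 | 1 | 0.709 | 0.564 | 1/3 |
| fixed $\eta>0$ | $1/3+o(1)$ | 1/4 | 0.197 | 0.167 | 1/9 |

For $\beta\le2/3$, exact samples lose no more, in order, than a delay of one sampling interval. The reported indices lie beyond this transition, where unreadable recession rates dominate. For $\beta\ge2/3$, measurement errors leave the order of the loss unchanged exactly when $\eta\lesssim\Delta^{1/\beta}$. This gives the gauge precision needed to profit fully from faster sampling.

## 5. Conclusion

Under (H1) and (H2), we determined the exponents of the loss caused by observing a supOU discharge only through samples of its total. Nonlinear controllers approach the full-information optimum at these rates, and linear ones do not approach it.

The proofs do not cover the self-exciting case $B>0$ of [5] or sign constraints on the control. The lower bound does not cover mixing measures with finitely many atoms. For $\beta\le4-2\sqrt3$ and $\eta>0$, we have not shown that $\varepsilon$ can be removed from (9).

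## Appendix A

No control appears below, and $c,C$ denote positive constants.

### A.1 Proof of Proposition 3

Fix $t\in[0,\Delta)$. In this subsection, let $F=Y_t[g]$ and $e_t=\mathbb E(F-\mathbb E[F\mid\mathcal G_0])^2$. Shrink $I$ so that neither $g'$ nor $g''$ vanishes on it. Let $\varpi$ and $\varphi$ be $C^1$ probability densities with finite Fisher information, supported on $I$ and $[1,2]$. We use the superposition theorem to split off independent Poisson components of $N$ with smaller intensities.

**Step 1: An information inequality.** Suppose that, given a $\sigma$-field $\mathcal A$, the only remaining randomness in $F$ and in the samples up to time $0$ is a finite vector $x$. Its coordinates are conditionally independent, with densities $p_i$ that are $\varpi$, a dilate of $\varphi$, or standard normal. Let $O$ be the finite vector of samples that depend on $x$.

Let $u(x)$ be a smooth vector field, independent of the normal coordinates, with $u\cdot\nabla O=0$. Put $\Sigma=-\sum_i\partial_i(p_iu_i)/p_i$. For $H\in C^1_b$, integration by parts gives

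$$\mathbb E[(F-H(O))\Sigma\mid\mathcal A]=\mathbb E[u\cdot\nabla F\mid\mathcal A].$$

By density, this holds for all conditionally square-integrable $H(O)$. Take $H(O)=\mathbb E[F\mid\mathcal A,O]$, average, and apply the Cauchy–Schwarz inequality. Since $\mathcal G_0\subset\sigma(\mathcal A,O)$, we obtain

$$e_t\ge(\mathbb E\,u\cdot\nabla F)^2/\,\mathbb E\Sigma^2. \tag{A.1}$$

**Step 2: The terms $\Delta$ and $v^{1/3}$.** The points in $(0,t]$ are independent of $\mathcal G_0$. Hence $e_t\gtrsim t$ and $\mathcal E(g)\gtrsim\Delta$.

Suppose that $a:=v^{1/3}\ge\Delta$. Split off a component with intensity $c\,ds\,dz\,\varpi(r)dr$ on $(-a,0]\times[1,2]\times I$. With probability $\asymp a$ it has exactly one point. On this event, let $x$ consist of its rate $r$ and the $\xi_j$ with $-a<j\Delta\le0$. Set $u_r=1$ and $u_{\xi_j}=-\eta^{-1}\partial_rY_{j\Delta}=O(a/\eta)$. Off this event, set $u=0$.

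Then $\mathbb E\Sigma^2\lesssim a(1+a^3/v)=2a$. Also $\partial_rF=z(g'(r)+O(a))$, so $|\mathbb E\,u\cdot\nabla F|\gtrsim a$. Thus $e_t\gtrsim v^{1/3}$.

**Step 3: Hidden variables for the term $h^\kappa$.** Put $\delta_1=h^{\theta/\beta}$, so that

$$\delta_1^{2+\beta}=h^{2/\beta-1},\qquad\delta_1^{2-\beta}=h^\kappa,\qquad\delta_1\ge h^{1/\beta}.$$

Let $T_0\le1$ be a small constant, fixed in Step 6. Let $T_1\in[T_0/2,T_0]$ be a multiple of $h$. On $(-T_1,0]$, split off components with intensities

$$c\,\sigma_j^{-1-\beta}\varphi(z/\sigma_j)\,ds\,dz\,\varpi(r)dr,\qquad\sigma_0=\delta_1,\quad\sigma_j=2^{-j}h^{1/\beta}\ \ (j\ge1).$$

Their size ranges do not overlap, so (H1) and (H2) allow this.

Let $(s_i,z_i,r_i)$, $1\le i\le n$, be the points of component $0$ in time order. Then $\mathbb En\asymp T_1\delta_1^{-\beta}$. Cut $(-T_1,0]$ into consecutive cells $I_k$ of length $h$. Let $j_k$ be the least $j\ge1$ whose component has a point in $I_k$, and let $(s_k',z_k',r_k')$ be its first such point. Since $\mathbb P(j_k>j)\le\exp(-c2^{j\beta})$, we have $\mathbb E\sigma_{j_k}^{-2}\lesssim h^{-2/\beta}$.

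Let $x$ consist of the rates $r_i$, the sizes $z_k'$, and the $\xi_j$ with $-T_1<j\Delta\le0$. Let $\mathcal A$ contain everything else, including the component labels.

**Step 4: Moving the rates.** Define recursively

$$y(s)=\sum_{s_i\le s}q_i\big(1-r_i(s-s_i)\big)e^{-r_i(s-s_i)},\qquad q_i=g'(r_i)-y(s_i-),$$

and set $u_{r_i}=\delta_1q_i/z_i$. The derivative of $Y_s$ along this part of $u$ is $-\delta_1\int_{-T_1}^sy$. The feedback resets $y$ at each point to the bounded value $y(s_i)=g'(r_i)$.

Let $d_0,\dots,d_n$ be the spacings into which the $s_i$ cut the window, and let $Q_i=\sum_{j\le i}|q_j|$. On the $i$th spacing, $|y'|\le CQ_i$. Thus $Q_{i+1}\le(1+Cd_i)Q_i+C$, and $Q_n\le Cn$ with $C$ independent of $T_0$. It follows that $|y|\le C(1+nd_i)$ on that spacing, and that $|q_{i+1}|\le C(1+nd_i)$. Uniform spacings satisfy $\mathbb E[d_i^p\mid n]\le C(n+1)^{-p}$ for $p\le3$. Therefore

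$$\mathbb E\int y^2\lesssim1,\qquad\mathbb E\sum_i(1+nd_i)^2\lesssim\delta_1^{-\beta}. \tag{A.2}$$

**Step 5: Cancelling the effect on the samples.** Choose the numbers $u_k'=u_{z_k'}$ successively so that

$$\dot Y(s):=-\delta_1\int_{-T_1}^sy+\sum_{s_k'\le s}u_k'e^{-r_k'(s-s_k')}$$

vanishes at the right end of each cell. Comparing the two ends of $I_k$ gives $|u_k'|\le C\delta_1\int_{I_k}|y|+Ch\sum_{l<k}|u_l'|$. Gronwall's inequality then yields

$$|u_k'|+\sup_{I_k}|\dot Y|\le C\bar u_k,\qquad\bar u_k:=\delta_1\Big(\int_{I_k}|y|+h\int|y|\Big).$$

By (A.2), $\mathbb E\sum_k\bar u_k^2\lesssim h\delta_1^2$.

If $h=\Delta$, no sample changes, and we set $u_{\xi_j}=0$. If $h>\Delta$, then $v\gtrsim h^{1+2/\beta}$, and we set $u_{\xi_j}=-\dot Y(j\Delta)/\eta$. In both cases $u\cdot\nabla O=0$ and $\sum_ju_{\xi_j}^2\lesssim h^{-2/\beta}\sum_k\bar u_k^2$.

Given $\mathcal A$, the terms of $\Sigma$ belonging to the $r_i$ are martingale differences, because $u_{r_i}$ depends only on $r_1,\dots,r_i$. Given also all the $r_i$, the other terms are independent and centered. The $\bar u_k$ are independent of the $j_k$. Hence (A.2) gives

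$$\mathbb E\Sigma^2\lesssim\delta_1^{-\beta}+h^{-2/\beta}h\delta_1^2=2\delta_1^{-\beta}.$$

**Step 6: The effect on $F$.** We have $t-s_i\le2T_0$, $Q_n\le Cn$ and $|y|\le C(1+T_0n)$. Therefore

$$\delta_1^{-1}u\cdot\nabla F=\sum_iq_ig'(r_i)+O(1+T_0n),\qquad\sum_iq_i=y(0)+O(T_0n)=O(1+T_0n).$$

Let $\bar g$ and $\varsigma>0$ be the mean and variance of $g'$ under $\varpi$. Given $\mathcal A$, the variable $y(s_i-)$ is independent of $r_i$. Thus $\mathbb E[q_i(g'(r_i)-\bar g)\mid\mathcal A]=\varsigma$, and

$$\mathbb E\,u\cdot\nabla F\ge\delta_1\big((\varsigma-CT_0)\,\mathbb En-C\big).$$

Fix $T_0$ with $CT_0\le\varsigma/2$. The right side is then $\gtrsim\delta_1^{1-\beta}$, and (A.1) gives $e_t\gtrsim\delta_1^{2-\beta}=h^\kappa$. Together with Step 2, this proves the proposition. □

### A.2 Proof of Proposition 4

We use two standard inequalities.

- For deterministic $f$ and $p\ge2$, $\|\int f\,d\tilde N\|_p\le C_p(\|f\|_2+\|f\|_p)$, where the norms of $f$ refer to the intensity of $N$ [18, Theorem 4.4.23].
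- For a square-integrable functional $\Phi$ of $N$, $\operatorname{Var}\Phi$ is at most the integral, against the intensity, of the mean square change of $\Phi$ when one point is added [19, Theorem 18.7].

By (H1), $\nu(y,\infty)\lesssim y^{-\beta}$ and $\int_0^yz^2\nu(dz)\lesssim y^{2-\beta}$ for all $y>0$. Moreover, $\mu(y):=\int_y^\infty z\,\nu(dz)=o(y^{-\beta/2})$ as $y\to0$.

Since $\mathcal R_\varepsilon$ increases with $\varepsilon$, we may take $\varepsilon$ small. We have $\mathbb E(Y_t[g]-Y_0[g])^2\lesssim|t|$. Also, $\bar O_b(-iT-b)$ estimates $Y_{-iT}$ with mean square error $\lesssim b+v/b\lesssim b$. It therefore suffices to show, for $F$ in (10), that

$$\operatorname{Var}\Big(F-\sum_k\Theta_k(X_k,Z_k,\hat W_k)\Big)\lesssim\mathcal R_\varepsilon. \tag{A.3}$$

**Step 1: Scales and kernels.** Put $v_h=h^{2/\beta-1}$. The definitions give $v_h\le\delta^{2+\beta}$, $v\le v_hh^2$ and $h\le\delta^\beta$. They also show that $b$ is bounded below by a constant times a power of $\delta$. We claim that

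$$b\lesssim\delta^{1+\beta/2},\qquad\tau\lesssim\delta^\beta,\qquad\tau^2\lesssim\delta,\qquad v_h\lesssim\delta^2\tau,\qquad v\lesssim\delta^2\tau^3. \tag{A.4}$$

For $\beta\le2/3$, the first bound follows from $b\le\delta^{2-\beta}$. For $\beta>2/3$, it follows from $b\lesssim h+h^{(2+\beta)/(3\beta)}\lesssim v_h^{1/2}$. Consequently $b=o(\tau)$ and $\tau\asymp\delta^{\max\{\beta,1/2\}}$, which gives the next two bounds.

For $\beta\ge1/2$, the last two bounds follow from $v_h\le\delta^{2+\beta}$ and $v\le v_hh^2$. For $\beta<1/2$, we have $b\le\delta^{3/2}$. Then $v\le b^3\le\delta^{9/2}$ and $v_h\lesssim\Delta^3+v^{3/5}\lesssim\delta^{27/10}$, which suffices.

With $\ell_\delta=1+\delta^{2-2\beta}\log(1/\delta)$, we also get $b\ell_\delta\lesssim\delta^{2-\beta}$.

For $u\ge2T$, we have $\psi(u,r)=g_0(r)e^{-r(u-2T)}$, where $|g_0|\lesssim\min\{r^3,1\}$ and $|g_0'|\lesssim\min\{r^2,1/r\}$. Hence, for all $u\ge0$,

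$$|\psi|+(1+r)|\partial_r\psi|\lesssim\omega(u):=(1+u)^{-2}.$$

Also, $|\partial_u\psi|\lesssim(1+r)\omega(u)$ except at $u=T,2T$. Put $\omega_k=\omega(kb)$. Then $\Theta_k$ is Lipschitz with constant $C\omega_k$, and $|\Theta_k(x,y,w)|\le C\omega_ky^+$. Since $\sum_k\omega_k\lesssim1/b$, all the series below converge in $L^2$.

**Step 2: Localization.** Let $B_k=(t_k-2b,t_k+2b]$. Let $\mathcal H_k$ be generated by all the $\xi_j$ and by $N$ up to time $t_k-2b$. Let $X_k^\circ$ and $Z_k^\circ$ be the contributions to $X_k$ and $Z_k$ of $\tilde N$ restricted to times in $B_k$. Set $W_k^\circ=\int_{s\in B_k}zr\,d\tilde N$.

A point with $s\in B_k$ contributes $z(w_k(s)+O(br))$ to $X_k^\circ$ and $z(\bar w_k(s)+O(br))$ to $Z_k^\circ$. Both contributions are at most $z$ in modulus. Here $w_k(s)$ is the fraction of the integers $j\in[0,b/\Delta)$ with $t_k-b<s-j\Delta\le t_k$, and $\bar w_k(s)$ is the fraction with $t_k-2b<s-j\Delta\le t_k+b$. Thus $\bar w_k=1$ wherever $w_k>0$, and $\sum_kw_k(s)=1$ for $s\le-8m_0b$.

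The remainders $X_k-X_k^\circ$ and $Z_k-Z_k^\circ$ are $\mathcal H_k$-measurable. Their $L^p$ norms are $\lesssim b+(v/b)^{1/2}\lesssim b$.

Now fix a level $l\le L_k$, and let $H=(t_k-8m_0a_l,\,t_k+8m_0a_l]$. By (2),

$$S(t)=\tilde S(t)-\int Y_s[r]\,\phi(s-t)\,ds,$$

where $\phi$ is a probability density on $[-d,d]$ with mean $-\Delta/2$. The noise $\tilde S(t)$ depends only on the increments of $L^1$ and on the measurement errors in $[t-d,t+d)$. The $4m$ such intervals used by the $D_i$ are disjoint and lie in $H\setminus B_k$. Therefore

$$D_i=\zeta_i+\int Y_s[r]\,\alpha_i(s)\,ds.$$

The $\zeta_i$ are independent and identically distributed, and each is a difference of two independent copies of one variable. The function $\alpha_i$ is supported in $H\setminus B_k$, has $\int|\alpha_i|\le6$, and annihilates polynomials of degree at most 2. Its part to the right of $t_k$ has integral $1$ and first moment $-\Delta/2$ about $t_k$.

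For a set $E$ of times, let $V^E_t$ be the contribution to $Y_t[r]$ of $\tilde N$ restricted to $E$. Split $Y[r]$ on $H$ into three parts.

- *Times before $H$.* This part is smooth on $H$, and each derivative inserts a factor $-r$. Use $\sup_H|f|\le|f(\inf H)|+\int_H|f'|$ for its third derivative. Taylor's formula then shows that $\max_i|\int V^E\alpha_i|$ has $L^p$ norm $\lesssim a_l^3$.
- *Times in $B_k$.* This part is zero before $B_k$ and smooth after it. Taylor's formula at $t_k+2b$ gives $\|\max_i|\int V^{B_k}\alpha_i-W_k^\circ|\|_2\lesssim b^{1/2}(b+a_l^2)$.
- *Times in $H\setminus B_k$.* Let $e_{k,l}$ be the lower median of the variables $\zeta_i+\int V^{H\setminus B_k}\alpha_i$.

Let $U_k$ be obtained by applying (11) to the $e_{k,l}$ in place of the $\hat W_{k,l}$. It is independent of $N$ on $B_k$. The median and the map (11) commute with translations. The median is 1-Lipschitz for the maximum norm, and (11) is 3-Lipschitz for the sum norm. Summing over the levels and using (A.4), we get

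$$|X_k-X_k^\circ|+|Z_k-Z_k^\circ|+|\hat W_k-W_k^\circ-U_k|\le P_k+\Gamma_k. \tag{A.5}$$

Here $P_k$ is $\mathcal H_k$-measurable, $\Gamma_k$ depends only on $N$ on $B_k$, and

$$\|P_k\|_p\lesssim b+\tau^3\lesssim\delta^{1+\beta/2}\ \ \text{for each }p,\qquad\|\Gamma_k\|_2\lesssim b^{1/2}\big(b\log(1/b)+\tau^2\big)\lesssim b^{1/2}\delta.$$

Finally, $|e_{k,l}|\le|M_{k,l}|+\Omega_{k,l}$. Here $M_{k,l}$ is the lower median of the $\zeta_i$, and

$$\Omega_{k,l}=\Omega(H\setminus B_k),\qquad\Omega(E):=\max_i\Big|\int V^E\alpha_i\Big|.$$

**Step 3: Tail estimates.** Let $y\ge\delta/2$. Let $E\subset H$, and suppose that $E$ or $H\setminus E$ has length at most $8b$. We claim that

$$\mathbb P(\Omega(E)>y)\lesssim|E|y^{-\beta},\qquad\mathbb P(\Pi_k>y)\lesssim by^{-\beta},\quad\text{where }\Pi_k=|X_k^\circ|+|Z_k^\circ|+|W_k^\circ|. \tag{A.6}$$

Outside an event of probability $\lesssim|E|y^{-\beta}$, no jump in $E$ exceeds $y$. Then $V^E$ is the compensated contribution of the jumps $z\le y$, minus $\mu(y)q^E$, where

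$$q^E_t=\int_{s\in E,\,s\le t}\int re^{-r(t-s)}\,\pi(dr)\,ds.$$

We have $|q^E|\lesssim|E|$, and $q^H$ has a bounded third derivative on $H$. Thus the compensator contributes at most $C\mu(\delta/2)(b+\tau^3)=o(\delta)$ to $\Omega(E)$. By (2) and Doob's inequality, the supremum over $H$ of the compensated part has second moment $\lesssim|E|y^{2-\beta}$. Chebyshev's inequality gives the first bound. The same truncation gives the second.

Next, for each fixed $p$ and sufficiently large $m_0$,

$$\|M_{k,l}\|_p\lesssim n_l:=v_h^{1/2}a_l^{-1/2}+v^{1/2}a_l^{-3/2}. \tag{A.7}$$

To see this, put $\sigma=d^{1/\beta-1}+v^{1/2}d^{-3/2}$ and truncate the jumps at $xd^{1/\beta}$. The compensators cancel in $\zeta_i$, so $\mathbb P(|\zeta_i|>x\sigma)\le Cx^{-\beta}$ for $x\ge1$.

Write $\zeta_i=\zeta'-\zeta''$ with independent copies. By the last bound, some interval of length $C\sigma$ contains $\zeta'$ with probability at least $1/2$. For $x\le1$, cut it into at most $C/x$ pieces of length at most $x\sigma$. The Cauchy–Schwarz inequality gives $\mathbb P(|\zeta_i|\le x\sigma)\ge cx$.

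Now use symmetry and the bound $\mathbb P(\mathrm{Bin}(m,q)\ge m/2)\le(4q(1-q))^{m/2}$ for $q\le1/2$. They give

$$\mathbb P(|M_{k,l}|>x\sigma)\le2\min\big\{e^{-cm\min\{x,1\}^2},\ (Cx^{-\beta})^{m/2}\big\}.$$

Hence $\|M_{k,l}\|_p\lesssim\sigma m^{-1/2}$ if $\beta m_0>8p$. Since $d=\min\{a_l,h\}$ and $v\le v_hh^2$, this proves (A.7).

We now write the variable in (A.3) as $F_1+F_2+F_3$, where

$$F_1=F-\sum_k\Theta_k(X_k^\circ,Z_k^\circ,W_k^\circ),\qquad F_2=\sum_k\vartheta_k,$$

$$\vartheta_k=\Theta_k(X_k^\circ,Z_k^\circ,W_k^\circ)-\Theta_k(X_k^\circ,Z_k^\circ,W_k^\circ+U_k),$$

and $F_3$ is the remainder.

**Step 4: The error $F_1$.** Adding a point $(s,z,r)$ with $s\le0$ changes $F_1$ by at most $C\omega(-s)z(1+r)$. Use this bound when $z<2\delta$, and when $s$ is within $8m_0b$ of $0$, $-T$ or $-2T$. These points contribute $\lesssim\delta^{2-\beta}+b$ to the variance bound.

For every other point,

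$$\sum_k\Theta_k\big(zw_k(s),z\bar w_k(s),zr\big)=z\sum_kw_k(s)\psi(kb,r)=z\psi(-s,r)+O\big(zb(1+r)\omega(-s)\big).$$

By the Lipschitz property, the change of $F_1$ is therefore at most

$$C\omega(-s)(1+r)\Big(zb+\sum_{k:\,s\in B_k}\min\{z,\Pi_k\}\Big).$$

The sum has four terms. By (A.6), $\mathbb E\min\{z,\Pi_k\}^2\lesssim\delta^2+bz^{2-\beta}$. Integrating over $z\ge2\delta$ gives

$$\operatorname{Var}F_1\lesssim\delta^{2-\beta}+b\ell_\delta\lesssim\delta^{2-\beta}.$$

**Step 5: The error $F_2$.** With $A_k=\{Z_k^\circ>\delta\}$, we have

$$|\vartheta_k|\lesssim\omega_k\mathbf 1_{A_k}\min\{Z_k^\circ,|U_k|\},\qquad\mathbb P(A_k)\lesssim b\delta^{-\beta}.$$

Group the indices into consecutive blocks of size $\tau/b$. Each $\vartheta_k$ depends only on the randomness within $8m_0\tau$ of $t_k$, so the block sums have a bounded range of dependence. The Cauchy–Schwarz inequality within each block gives

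$$\operatorname{Var}F_2\lesssim\sum_k\mathbb E[(1+\mathcal N_k)\vartheta_k^2],$$

where $\mathcal N_k$ counts the indices $j$ in the block of $k$ for which $|j-k|\ge4$ and $A_j$ occurs.

The variable $Z_k^\circ$ is independent of $\mathcal N_k$, $U_k$, and all the $M_{k,l}$ and $\Omega_{k,l}$. The count $\mathcal N_k$ splits into four sums of independent indicators with total mean $\lesssim\tau\delta^{-\beta}\lesssim1$. Hence $\|\mathcal N_k\|_2\lesssim1$.

For $j$ as above, $\Omega_{k,l}\le\Omega(H\setminus(B_k\cup B_j))+\Omega(H\cap B_j)$, and the first term is independent of $A_j$. By (A.6), for $y\ge\delta$,

$$\mathbb P(A_j,\ \Omega_{k,l}>y)\lesssim\big(b\delta^{-\beta}a_l+|H\cap B_j|\big)y^{-\beta}.$$

Summing over $j$ gives

$$\mathbb E\big[(1+\mathcal N_k)\mathbf 1\{\Omega_{k,l}>y\}\big]\lesssim a_ly^{-\beta}. \tag{A.8}$$

The thresholds satisfy $\lambda_l\ge\delta$, $\lambda_L\lesssim\delta$ and $\sqrt2\le\lambda_l/\lambda_{l+1}\le4$. By (A.4), $n_l\lesssim(a_l/\tau)^\varepsilon\lambda_l$ and $n_l\lesssim\delta(\tau/a_l)^{3/2}$. Put $\Xi=\sum_{l\le L_k}(|M_{k,l}|-\lambda_l)^+$. Choose $q$ with $\varepsilon(q-1)\ge2$, and choose $m_0$ so that (A.7) holds for $p=4q$. Then

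$$\|\Xi\|_4\lesssim\sum_ln_l^q\lambda_l^{1-q}\lesssim\delta.$$

Suppose that $\Omega_{k,l}\le\lambda_l$ for all $l\le l^*$. The clipping at levels up to $l^*$ then removes at most $2\Xi$ in total, and the later terms of (11) sum to $O(\lambda_{l^*})$. Hence $|U_k|\le3\Xi+C\lambda_{l^*}$. If instead $\Omega_{k,0}>\lambda_0$, then $|U_k|\le\Xi+C\Omega_{k,0}$. Taking $l^*\le L_k$ maximal, we obtain for each $z>0$

$$\min\{z,|U_k|\}^2\lesssim\Xi^2+\min\{z,\lambda_{L_k}\}^2+\sum_{l\le L_k}\min\{z,\lambda_l\}^2\mathbf 1\{\Omega_{k,l}>\lambda_l\}+\min\{z,\Omega_{k,0}\}^2\mathbf 1\{\Omega_{k,0}>\delta\}.$$

Multiply by $1+\mathcal N_k$ and take expectations. By (A.8), the result is

$$\lesssim\delta^2+\min\{z,\lambda_{L_k}\}^2+\sum_la_l\lambda_l^{-\beta}\min\{z,\lambda_l\}^2+bz^{2-\beta}.$$

Now integrate over $z=Z_k^\circ$ on $A_k$. From (A.6) and $\mathbb E(Z_k^\circ)^2\lesssim b$, we have for $\lambda\ge\delta$

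$$\mathbb E\big[\mathbf 1_{A_k}\min\{Z_k^\circ,\lambda\}^2\big]\lesssim b\min\{\lambda,1\}^{2-\beta},\qquad\mathbb E\big[\mathbf 1_{A_k}(Z_k^\circ)^{2-\beta}\big]\lesssim b\ell_\delta.$$

There are $O(a_l/b)$ indices $k$ with $L_k=l<L$. Summing over $k$ therefore yields

$$\operatorname{Var}F_2\lesssim\delta^{2-\beta}+\sum_{l=0}^La_l\min\{\lambda_l,1\}^{2-2\beta}. \tag{A.9}$$

If $\beta\ge1$, the sum is $\lesssim\tau\delta^{2-2\beta}\lesssim\delta^{2-\beta}$. Suppose that $\beta<1$ and $\varepsilon\le\beta/4$. The levels at which the first entry of the maximum in (11) is the larger contribute at most

$$\tau\delta^{2-2\beta}\sum_l(a_l/\tau)^{\beta-2\varepsilon(1-\beta)}\lesssim\delta^{2-\beta}.$$

At the other levels, $a_l=v^{1/3}(\tau/a_l)^{2\varepsilon/3}\lambda_l^{-2/3}$. Since $\lambda_l\ge\delta$ and $b\ge v^{1/3}$, their contribution is

$$\lesssim v^{1/3-\varepsilon}\max\{1,\delta^{4/3-2\beta}\}.$$

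For $\beta\le2/3$, this equals $v^{1/3-\varepsilon}$. For $2/3<\beta<1$, the inequality $v^{\theta^2}\le\delta^{2-\beta}$ gives $v\le\delta^{(2+\beta)^2/(2-\beta)}$. The last exponent is strictly larger than $2+3\beta$. The contribution is thus $\lesssim\delta^{2-\beta}$ when $\varepsilon$ is small in terms of $\beta$. In all cases, $\operatorname{Var}F_2\lesssim\mathcal R_\varepsilon$.

**Step 6: The error $F_3$.** Its $k$th summand vanishes unless $Z_k^\circ>\delta/2$ or $P_k>\delta/2$. By (A.5),

$$|F_3|\lesssim\sum_k\omega_k\Upsilon_k+\sum_k\omega_k(P_k+\Gamma_k)\mathbf 1\{P_k>\delta/2\},\qquad\Upsilon_k=(P_k+\Gamma_k)\mathbf 1\{Z_k^\circ>\delta/2\}.$$

Since $\|P_k/\delta\|_p\lesssim\delta^{\beta/2}$ for every $p$, and $\Gamma_k$ is independent of $P_k$, the second sum has $L^2$ norm smaller than any power of $\delta$.

The pair $(Z_k^\circ,\Gamma_k)$ is independent of $\mathcal H_k$. By (A.6) and the bounds following (A.5),

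$$\|\mathbb E[\Upsilon_k\mid\mathcal H_k]\|_2\lesssim b\delta^{1-\beta/2},\qquad\|\Upsilon_k\|_2\lesssim b^{1/2}\delta.$$

Since $\Upsilon_k$ is $\mathcal H_{k-4}$-measurable, the variables $\Upsilon_k-\mathbb E[\Upsilon_k\mid\mathcal H_k]$ are orthogonal within each residue class modulo 4. Hence

$$\|F_3\|_2\lesssim b^{-1}\cdot b\delta^{1-\beta/2}+b^{-1/2}\cdot b^{1/2}\delta\lesssim\delta^{1-\beta/2}.$$

Since $\delta^{2-\beta}\asymp\mathcal R_0$, Steps 4–6 prove (A.3). The constants depend on $g$ only through $\|g\|$. □
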